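# Second-Order Necessary and Sufficient Conditions for Maximum Likelihood Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the probability that maximum likelihood (ML) estimation finds the sparsity pattern of a $k$-sparse vector in $\mathbb R^n$ from $m$ noisy Gaussian measurements, with $k/n$ bounded away from one. Known conditions locate the transition from failure to success at best up to a factor $1+o(1)$. We look inside that factor. When $m-k\gg\log^3 n$, the success probability is asymptotically at most an explicit function $\Psi$ of the signal. This bound is attained when $m-k\ge k/\log n$ and a capacity condition holds. For $k=\Theta(n)$ and $m\ge(1+\delta)k$ it is attained for every signal, and it reduces to a Bessel function for equal magnitudes. At fixed signal-to-noise ratio (SNR), with $k\to\infty$ and $k=o(n)$, we prove a second necessary condition with three explicit terms. For equal magnitudes and $k$ below an explicit power of $n$, it determines the success curve up to a shift of $o(k)$ measurements, and gives a normal limit when $k=O(\log n)$.**

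***Index Terms*—compressed sensing, critical window, extreme values, maximum likelihood estimation, random matrices, sparsity, subset selection**

## I. INTRODUCTION

Subset selection and compressed sensing both ask which entries of a sparse vector $x$ are nonzero, given observations $y=Ax+d$. The benchmark for this task is the ML estimator, which tries every set of $k$ columns of $A$ and keeps the best least-squares fit.

Fletcher, Rangan and Goyal [1, Thm. 1] proved that, for Gaussian $A$ and $d$, ML fails with probability tending to one if
$$m<\frac{2(1-\delta)}{\mathrm{SNR}_{\min}}\log(n-k)+k-1. \tag{1}$$
Here $\mathrm{SNR}_{\min}$ is the SNR of the weakest nonzero entry. Even with the best constant, a condition of this form says nothing within a factor $1\pm\delta$ of the threshold, and that is where the whole transition occurs. This paper computes the success probability there.

### A. Related Work

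The order of growth of the required number of measurements is studied in [2]–[7]. Exact leading constants were found by Jin, Kim and Rao [8] for fixed $k$, and by Scarlett and Cevher [9] for certain growing $k$. For sufficiently sparse binary signals at high SNR, approximate recovery has the threshold $2k\log(n/k)/\log(1+\mathrm{SNR})$ [10], [11]. For orthogonal designs, exact recovery has the amplitude threshold $\sqrt{2\log k}+\sqrt{2\log(n-k)}$ [12], [13].

Limit laws are known for related problems. Hu and Lu [14] obtain one for a convex decoder of $\pm1$ signals. Fan, Shao and Zhou [15] treat the best $k$-term fit to pure noise when $k\log n$ is much smaller than $m$. We need that fit when $k\log(n/k)$ is proportional to $m$. We know of no earlier limit law or lower-order threshold term for ML in the present model with growing $k$.

The proofs borrow three ideas. Comparing the true pattern with single exchanges comes from [1]. Truncated moment counts for sparse regression appear in [10], [11]. The planting and resampling step in Appendix C follows Mossel, Niles-Weed, Sun and Zadik [16].

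### B. Preview of Main Results

Theorem 1 quantifies failure by the exchange of one index, and Theorem 2 failure by the exchange of all indices. Theorems 3 and 4 give conditions under which these account for the entire error probability. Table I lists the consequences for signals whose nonzero entries have equal magnitude.

**TABLE I.** Transition of ML for equal magnitudes, with $k\to\infty$, $\limsup k/n<1$ and $\log k/\log n\to\theta$. See Sections III and IV for $m_c$, $\beta_r$ and $\theta_c$.

| Regime | Location | Width | Profile |
|---|---|---|---|
| $k=\Theta(n)$, $m\ge(1+\delta)k$ | $k+\frac{4}{\mathrm{SNR}_{\min}}\log\frac{k(n-k)}{2\pi\log n}$ | $1/\mathrm{SNR}_{\min}$ | Bessel |
| Fixed SNR, $\theta>\theta_c$ | $k+\frac{k}{\mathrm{SNR}}(\beta_k+\beta_{2(n-k)})^2$ | $k$ | Sum of two Gumbels |
| Fixed SNR, $\theta<\theta_c$, $k\gg\log n$ | $m_c$ | $o(k)$ | Not determined |
| Fixed SNR, $k=O(\log n)$ | $m_c$ | $\sqrt{k\log n}$ | Normal |

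### C. Paper Organization

Section II fixes the model. Necessary conditions are in Section III and matching sufficient conditions in Section IV. Section V concludes, and the Appendix contains the proofs.

## II. PROBLEM STATEMENT

We observe $A$ and $y=Ax+d$, where $A\in\mathbb R^{m\times n}$ and $d\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. The vector $x$ is deterministic, and its sparsity pattern $S$ has known size $k$. Let $s_\ell$ be the sum of the $\ell$ smallest values $x_i^2$, $i\in S$. As in [1],
$$\mathrm{SNR}=s_k,\qquad \mathrm{SNR}_{\min}=s_1,\qquad \mathrm{MAR}=ks_1/s_k .$$
Equal magnitudes correspond to a minimum-to-average ratio $\mathrm{MAR}=1$.

Let $P_T$ be the projection onto the span of the columns $a_j$, $j\in T$, and let $P_T^\perp=I-P_T$. The ML estimate maximizes $\|P_Ty\|$ over $|T|=k$. We write $P_{\rm ML}$ for the probability that it equals $S$.

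### A. Normalizations

Multiplying $A$ and $d$ by $\sqrt m$ does not change the estimate. From now on their entries are $\mathcal N(0,1)$. We put $N=m-k$.

### B. Asymptotic Conventions

All parameters, including $x$, are sequences in $n$, with $1\le k<m$ and $\limsup k/n<1$. "Whp" means with probability tending to one. The symbols $Z,Z_i$ denote independent standard normal variables, and $\Phi$ is their distribution function. Logarithms are natural, and $c,C$ are positive constants that may change between occurrences.

## III. NECESSARY CONDITIONS FOR SPARSITY RECOVERY

### A. Exchange of One Index

For $i\in S$, let $u_i$ be the unit vector along $P_{S\setminus i}^\perp a_i$, and let $\tau_i=u_i'y$. Then $\sqrt N\tau_i/\|P_S^\perp y\|$ is the usual $t$-statistic of coefficient $i$ in the regression on $S$. Define
$$\mu_i=\sqrt{m-k}\,|x_i|,\qquad \Psi=\Pr\Big(\min_{i\in S}|\mu_i+Z_i|>\max_{j\notin S}|Z_j|\Big).\tag{2}$$
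By independence, $\Psi$ is a one-dimensional integral of products of normal probabilities.

**Theorem 1:** (a) Let $W_1,\dots,W_{n-k}$ be independent Student variables with $N$ degrees of freedom, independent of $(A,d)$. For every $x$ and all $m,n>k$,
$$P_{\rm ML}\le\Pr\Big(\min_{i\in S}\frac{\sqrt N|\tau_i|}{\|P_S^\perp y\|}>\max_j|W_j|\Big).$$
(b) If $(m-k)/\log^3n\to\infty$, then $P_{\rm ML}\le\Psi+o(1)$.

*Proof:* See Appendix B.

*Remarks:*

1) Part (a) implies failure under (1). If $N\to\infty$, the statistic of the weakest entry is at most $(1+o_P(1))\sqrt{2(1-\delta)\log(n-k)}$, while $\max_j|W_j|\ge(1-o_P(1))\sqrt{2\log(n-k)}$. If $N$ is bounded, the first quantity is $O_P(\sqrt{\log n})$ and the second grows like a power of $n$.

2) Condition (1) uses one entry of $x$. The function $\Psi$ uses all of them.

### B. Exchange of All Indices

Fix $\mathrm{SNR}=s>0$ and put
$$\lambda=\log(1+s),\qquad \rho=\frac s{1+s},\qquad \Lambda=\log\frac nk .$$
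For $u>0$, let
$$\mathcal I(u)=\Big[\frac{\log(1+u)}u,\ \frac{(1+u)\log(1+u)}u\Big],\qquad q(u)=\Pr\big(Z^2\in\mathcal I(u)\big).$$
Define
$$m_c=k+\frac k\lambda\Big[2\Lambda+\log\Lambda+\log\frac{2e^2\rho\,q(s)^2}{\lambda}\Big],\qquad \sigma=\frac2\lambda\sqrt{\rho\,m_c}.\tag{3}$$

**Theorem 2:** Let $\mathrm{SNR}=s$ be fixed, $k\to\infty$ and $k/n\to0$. For every such signal and every $\varepsilon>0$,
$$P_{\rm ML}\le\Phi\Big(\frac{m-m_c+\varepsilon k}{\sigma}\Big)+o(1).$$

*Proof:* See Appendix C.

*Remarks:*

1) The term $2\Lambda$ in (3) is the familiar capacity bound. The term $\log\Lambda$ arises because each wrong pattern may choose its own coefficients.

2) The factor $q(s)$ is missed by an expected count of competing patterns. That count is dominated by coefficient profiles that whp do not occur. In an actual competitor, almost all normalized squared coefficients lie near $\mathcal I(s)$.

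3) The constant $\rho$ in $\sigma$ is the dispersion of an i.i.d. Gaussian codebook [17].

## IV. SUFFICIENT CONDITIONS WITH MAXIMUM LIKELIHOOD

Theorem 1 is tight under a multiple-access condition of the type used in [8], [9]. We impose it only on large exchanges, since a margin on single exchanges could exclude the transition itself.

**Theorem 3:** Let $m-k\to\infty$ and $m-k\ge k/\log n$. Suppose that, for some fixed $\delta>0$,
$$\frac{m-k}2\log(1+s_\ell)\ge(1+\delta)\log\Big[\binom k\ell\binom{n-k}\ell\Big]\tag{4}$$
whenever $(m-k)/\log^4n<\ell\le\min(k,n-k)$. Then $P_{\rm ML}\ge\Psi-o(1)$. If also $(m-k)/\log^3n\to\infty$, then $P_{\rm ML}=\Psi+o(1)$.

*Proof:* See Appendix D.

The next result removes the margin at $\ell=k$ as well.

**Theorem 4:** Let $\mathrm{SNR}=s$ be fixed, $k\to\infty$ and $k/n\to0$. Suppose that, for some fixed $\delta>0$,
$$\log(1+s_\ell)\ge\lambda\frac\ell k+\delta\frac{\ell(k-\ell)}{k^2},\qquad 1\le\ell\le k.\tag{5}$$
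Then, for every $\varepsilon>0$,
$$P_{\rm ML}\ge\Psi+\Phi\Big(\frac{m-m_c-\varepsilon k}\sigma\Big)-1-o(1).$$

*Proof:* See Appendix E.

Condition (5) holds when $\mathrm{MAR}=1$, by strong concavity of $\alpha\mapsto\log(1+\alpha s)$ on $[0,1]$.

**Corollary 1:** Let $k=\Theta(n)$ and $m\ge(1+\delta)k$ for some fixed $\delta>0$. Then $P_{\rm ML}=\Psi+o(1)$ for every signal, at every SNR. If $\mathrm{MAR}=1$, then
$$P_{\rm ML}=2\sqrt\zeta\,K_1(2\sqrt\zeta)+o(1),\qquad \zeta=\frac{k(n-k)}{2\pi\log n}\,e^{-(m-k)\mathrm{SNR}_{\min}/4},$$
where $K_1$ is the modified Bessel function of the second kind.

Let $\beta_r=\Phi^{-1}(1-1/r)$ and $\theta_c=\big(\frac{s-\lambda}{s+\lambda}\big)^2$.

**Corollary 2:** Let $\mathrm{SNR}=s$ be fixed, $\mathrm{MAR}=1$, $k\to\infty$ and $\log k/\log n\to\theta$.

(a) Suppose $\theta>\theta_c$ and, for some $z\in\mathbb R$,
$$\sqrt{(m-k)\mathrm{SNR}_{\min}}=\beta_k+\beta_{2(n-k)}+\frac{z+o(1)}{\sqrt{2\log n}}.\tag{6}$$
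Then $P_{\rm ML}\to\Pr(G_1+G_2/\sqrt\theta\le z)$, where $G_1,G_2$ are independent standard Gumbel variables.

(b) Suppose $\theta<\theta_c$ and $k/\log n\to\infty$. For every $\varepsilon>0$, $P_{\rm ML}\to0$ if $m\le m_c-\varepsilon k$, and $P_{\rm ML}\to1$ if $m\ge m_c+\varepsilon k$.

(c) If $k=O(\log n)$, then $P_{\rm ML}=\Phi((m-m_c)/\sigma)+o(1)$.

*Proofs:* See Appendix F.

## V. CONCLUSIONS

The analysis leads to two findings.

- *Single exchanges.* When Theorems 1(b) and 3 both apply, ML succeeds as often as if each entry of $x$ were observed separately with noise variance $1/(m-k)$. The unknown coefficients cost $k$ measurements, even at the scale of the transition.
- *Full exchanges.* At fixed SNR, equal magnitudes and $\theta<\theta_c$, the capacity bound understates the needs of ML by about $k\log\log(n/k)/\log(1+\mathrm{SNR})$ measurements. Formula (3) also gives the following term.

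We have not determined the profile in Corollary 2(b), or the analogue of (3) for growing SNR. The results concern ML, and an estimator that knows the magnitudes may behave differently at these scales.

## APPENDIX

We pass to subsequences whenever cases are distinguished. Standard tail bounds are collected in Appendix G.

### A. Decoupling of the $t$-Statistics

**Lemma 1:** Let $N/\log^3n\to\infty$. Let $H$ be independent of $(A_S,d)$ and distributed as $\max_{j\notin S}|Z_j|$. For any random $\epsilon_n=o_P(1/\log n)$,
$$\Pr\Big(\min_{i\in S}|\tau_i|>(1+\epsilon_n)H\Big)=\Psi+o(1).$$

*Proof:* The variable $\sqrt{2\log n}\,(H-\beta_{2(n-k)})$ converges to the Gumbel law, which is continuous. Hence, when $H$ is compared with a variable independent of it, perturbations of size $o_P(1/\sqrt{\log n})$ change the probability by $o(1)$. Call these perturbations negligible. In particular we may take $\epsilon_n=0$.

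By changing column signs, assume $x_i>0$ on $S$. Then
$$\tau_i=\mu_i\sqrt{\nu_i/N}+\xi_i,\qquad \nu_i=\|P^\perp_{S\setminus i}a_i\|^2\sim\chi^2_{N+1},\qquad \xi_i=u_i'd\sim\mathcal N(0,1).$$
Whp, $\nu_i/N=1+o(1/\log n)$ uniformly in $i$. Also whp, all $|\xi_i|$ and $|Z_i|$ are at most $2\sqrt{\log n}$, and $1.4<H/\sqrt{\log n}<1.5$.

If $\min_i\mu_i<\sqrt{\log n}$, both probabilities in the lemma tend to zero. Otherwise all $\tau_i$ and $\mu_i+Z_i$ exceed $-H$ whp, so the absolute values can be dropped. Indices with $\mu_i>5\sqrt{\log n}$ can be discarded. For the rest, replacing $\nu_i/N$ by one is negligible. It remains to compare $\min_i(\mu_i+\xi_i)$ with $\min_i(\mu_i+Z_i)$.

Given $A_S$, the vector $\xi$ is Gaussian with covariances $u_i'u_j$. Up to sign, $u_i'u_j$ is the cosine between $P^\perp_{S\setminus\{i,j\}}a_i$ and $P^\perp_{S\setminus\{i,j\}}a_j$. These are independent Gaussian vectors in dimension $N+2$. So whp
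$$\max_{i\ne j}|u_i'u_j|\le\gamma:=3\sqrt{\log n/N}=o(1/\log n).$$
The variables $\xi_i+\sqrt\gamma Z$ then have variance $1+\gamma$ and covariances in $[0,2\gamma]$.

Slepian's inequality [18] states that, for centered Gaussian vectors with fixed variances, the probability that all coordinates exceed given levels increases with the covariances. For $(\xi_i+\sqrt\gamma Z)_i$, this probability therefore lies between its values for
$$\big(\sqrt{1+\gamma}\,Z_i\big)_i\quad\text{and}\quad\big(\sqrt{1-\gamma}\,Z_i+\sqrt{2\gamma}\,Z\big)_i.$$
In the maximum norm, both differ negligibly from $(Z_i)$, and $(\xi_i+\sqrt\gamma Z)$ differs negligibly from $\xi$. ∎

### B. Proof of Theorem 1

Condition on $(A_S,d)$. Let $i$ minimize $|\tau_i|$, and let $K=S\setminus i$. The vector
$$P_K^\perp y=\tau_iu_i+P_S^\perp y$$
lies in a space of dimension $N+1$. Its angle with the line through $P_K^\perp a_i$ has cotangent $|\tau_i|/\|P_S^\perp y\|$.

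Success requires this cotangent to exceed the corresponding one for every $P_K^\perp a_j$, $j\notin S$. These vectors are independent and isotropic, so their cotangents are distributed as $|W_j|/\sqrt N$. This proves (a).

For (b), write $W_j=Z_j/\sqrt{X_j/N}$ with $X_j\sim\chi^2_N$. The ratios $X_j/N$ and $\|P_S^\perp y\|^2/N$ are uniformly $1+o_P(1/\log n)$. Apply Lemma 1. ∎

### C. Proof of Theorem 2

Put $\hat y=y/\|y\|$, and for any index set $T$ put
$$R_T^2=\|P_T\hat y\|^2,\qquad V_T=-\tfrac N2\log(1-R_T^2).$$
ML maximizes $V_T$. Suppose $|I|=k-j$ and $D$ indexes $j$ standard Gaussian columns independent of $(y,A_I)$. Conditionally on $(y,A_I)$,
$$V_{I\cup D}-V_I=-\tfrac N2\log B,\qquad B\sim\mathrm{Beta}(N/2,j/2).\tag{7}$$

*1) Reduction.* We have $m_c\sim2k\Lambda/\lambda$ and $k+\sigma=o(m_c)$. If $\lim m/m_c>1$, there is nothing to prove.

If $m\le(1-\delta)m_c$, we use the usual information-density bound (cf. [9]). For each $k$-set $T$, place the nonzero values of $x$ on $T$, and let $p_T$ be the resulting density of $y$ given $A$. By symmetry, $P_{\rm ML}$ is the same for all $T$. Let $p_0$ be the $\mathcal N(0,(1+s)I)$ density. Under $p_T$,
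$$\log\frac{p_T}{p_0}=\frac{m\lambda}2+\frac{\|y\|^2}{2(1+s)}-\frac{\|d\|^2}2=\frac{m\lambda}2+O_P(\sqrt m).$$
The decision regions are disjoint, so $P_{\rm ML}\le e^{(1-\delta/2)k\Lambda}/\binom nk+o(1)\to0$.

We may therefore assume
$$k\to\infty,\qquad\Lambda\to\infty,\qquad N\sim m\sim2k\Lambda/\lambda.\tag{8}$$
Set $\Delta=k+\sqrt m$, so that $\log m=o(\Delta)$. For $0<u\le s$, set
$$v(u)=k\Lambda+k+\frac k2\log\frac{2e\rho\Lambda}\lambda+k\log q(u).$$

*2) The true pattern.* We have
$$V_S=\frac N2\log\frac{\|y\|^2}{\|d\|^2}-\frac N2\log\Big(1-\frac{\|P_Sd\|^2}{\|d\|^2}\Big).$$
The second term, with its sign, is $k/2+o_P(k)$. The variables $y_r^2/(1+s)-d_r^2$ are i.i.d. with mean zero and variance $4\rho$. Since $N\lambda/2+k/2-v(s)=\lambda(m-m_c)/2$, the central limit theorem gives
$$V_S=v(s)+\tfrac\lambda2(m-m_c)+\sqrt{\rho m}\,Y_n+o_P(\Delta),\qquad Y_n\Rightarrow\mathcal N(0,1).\tag{9}$$
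It suffices to show, for every $\varepsilon>0$, that whp
$$\max_{|T|=k,\ T\cap S=\emptyset}V_T\ge v(s)-\varepsilon\Delta.\tag{10}$$
Indeed, the part $\varepsilon\sqrt m$ of the slack changes the normal probability from (9) by $O(\varepsilon)$, and $\varepsilon$ is arbitrary.

*3) Counting extensions.* Fix a sequence $\eta\to0$, which may decay as slowly as needed. Call $h\in\mathbb R^j$ *$u$-regular* if the numbers $w_i=kh_i^2/(\rho m)$ satisfy
$$\Big|\sum_iw_i-k\Big|+\sum_i\mathrm{dist}(w_i,\mathcal I(u))\le\eta k.$$

**Lemma 2:** Assume (8). Let $|I|=t<k$ and $j=k-t$, and condition on $(y,A_I)$. Let $D$ range over the $j$-subsets of at most $n$ further independent standard Gaussian columns.

(a) The expected number of $D$ with $V_{I\cup D}\ge v$ is at most
$$\exp\{V_I-v+j\Lambda+O(j\log\Lambda)+o(k)\}.$$

(b) Suppose $t\le k/\sqrt\Lambda$, $V_I\le t\Lambda+k$ and $v\sim k\Lambda$. Let $e$ be a unit vector determined by $(y,A_I)$. The expected number of such $D$ for which $A_D'e$ is also $u$-regular is at most
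$$\exp\{V_I-t\Lambda+v(u)-v+o(\Delta)\}.$$

*Proof:* Considering $j\ge k/\Lambda$ and $j<k/\Lambda$ separately shows that
$$j\log(ek/j)\le j\log(e\Lambda)+o(k).\tag{11}$$
Part (a) follows from (7), (11), Lemma 8(a) and $\binom nj\le(en/j)^j$.

For (b), note that $(en/j)^j\le e^{j\Lambda+k}$. By Lemma 8(b), it is enough to bound the probability of regularity, given $V_{I\cup D}$, by $q(u)^ke^{o(k)}$.

Multiplying $A_D$ on the right by an orthogonal matrix preserves its law and its span. So, given $V_{I\cup D}$, the direction $\omega$ of $A_D'e$ is uniform. Regularity implies $\sum_i\mathrm{dist}(j\omega_i^2,\mathcal I(u))=o(k)$.

Multiply $\omega$ by an independent $\chi_j$ variable to obtain a standard normal vector $(Z_i)$. Its squared length is within $2\sqrt k$ of $j$ with probability at least $1/2$. When this happens, regularity gives $\sum_i\mathrm{dist}(Z_i^2,\mathcal I(u))=o(k)$. By Markov's inequality, for every fixed $L>0$, regularity has probability at most
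$$2e^{o(k)}\big(\mathbf E\,e^{-L\,\mathrm{dist}(Z^2,\mathcal I(u))}\big)^j .$$
The expectation tends to $q(u)$ as $L\to\infty$. ∎

*4) Admissible directions.* Define $F(\alpha)=(1-e^{-\lambda\alpha})/\rho$. This function is concave, with $F(0)=0$, $F(1)=1$ and $[F'(1),F'(0)]=\mathcal I(s)$.

**Lemma 3:** Fix $0<u<s$. There is $c_1>0$ such that, for large $k$, a uniform unit vector $\omega\in\mathbb R^k$ satisfies both of the following with probability at least $q(u)^k/2$:
$$\sum_i\mathrm{dist}(k\omega_i^2,\mathcal I(u))\le k^{2/3},\tag{12}$$
$$\|\omega_D\|^2\le F(\alpha)-c_1\alpha(1-\alpha)\quad\text{for all }D,\text{ where }\alpha=|D|/k.\tag{13}$$

*Proof:* Let $\omega$ be the direction of $(Z_1,\dots,Z_k)$. Condition on the event that all $Z_i^2\in\mathcal I(u)$, which has probability $q(u)^k$. The $Z_i^2$ are then i.i.d. copies of a variable $w$ with density $f(w)\propto w^{-1/2}e^{-w/2}$ on $\mathcal I(u)$.

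Write $\mathcal I(u)=[a^2,b^2]$. Then $b/a=\sqrt{1+u}$ and $b^2-a^2=\log(1+u)$, so
$$\int_a^b(z^2-1)e^{-z^2/2}dz=ae^{-a^2/2}-be^{-b^2/2}=0.$$
Thus $\mathbf Ew=1$. Whp $|\sum_iZ_i^2-k|\le k^{2/3}$, which gives (12).

The interval $\mathcal I(u)$ lies in the interior of $\mathcal I(s)$. Hence $b^2<F'(0)$ gives (13) for $\alpha\le\alpha_0$, when $\alpha_0$ and $c_1$ are small. Applied to the complement of $D$, the inequality $a^2>F'(1)$ gives (13) for $\alpha\ge1-\alpha_0$.

For the middle range, let $w^*=F'(U)$ with $U$ uniform on $[0,1]$. It has mean one and density $f^*(w)=1/(\lambda w)$ on $\mathcal I(s)$. The ratio $f/f^*$ is log-concave, so $\{f>f^*\}$ is an interval. Let $\psi(w)=(w-F'(\alpha))_+$, and let $L$ be the affine function that agrees with $\psi$ at the ends of that interval.

By convexity, $(\psi-L)(f-f^*)\le0$. The inequality is strict near at least one end of $\mathcal I(s)$, because $\psi$ is not affine and $f$ vanishes there. Also $\int L(f-f^*)=0$. Therefore
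$$\alpha F'(\alpha)+\mathbf E\psi(w)<\alpha F'(\alpha)+\mathbf E\psi(w^*)=F(\alpha).$$
By continuity, the gap is bounded below on $[\alpha_0,1-\alpha_0]$. Finally,
$$\frac1k\sum_{i\in D}Z_i^2\le\alpha F'(\alpha)+\frac1k\sum_{i=1}^k\psi(Z_i^2),$$
and the law of large numbers applies uniformly in $\alpha$. This gives (13) whp. ∎

*5) Good sets.* Fix $u<s$ and $\varepsilon>0$, put $v=v(u)-\varepsilon\Delta$, and condition on $y$. Call a $k$-set $J\subset S^c$ *good* if the following hold for every $I\subseteq J$, where $t=|I|$ and $j=k-t$:

- (G1) $V_J\ge v$ and $V_I\ge v-C_0j\Lambda-\eta k$.
- (G2) If $t\le k/2$, then $V_I\le(1-c_0)t\Lambda+\eta k$.
- (G3) If $t>k/2$, then $V_I\le v-(1+c_0)j\Lambda+\eta k$.
- (G4) If $t\le k/\sqrt\Lambda$, then $A_{J\setminus I}'\hat y$ is $u$-regular.

**Lemma 4:** For suitable $C_0=C_0(s)$, $c_0=c_0(s,u)>0$ and $\eta\to0$, the expected number $M$ of good sets is at least $e^{\varepsilon\Delta-o(\Delta)}$.

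*Proof:* Write $A_J=\sqrt m\,U\Gamma^{1/2}$, where $\Gamma=A_J'A_J/m$. The matrix $U$ is a uniform orthonormal frame independent of $\Gamma$. Let $b=U'\hat y$ and $\omega=b/\|b\|$. Then $R_J^2=\|b\|^2$, $\omega$ and $\Gamma$ are independent, and $\omega$ is uniform.

Condition on $V_J\in[v,v+1]$ and on (12)–(13). We have $\log\binom{n-k}k=k\Lambda+k+o(k)$. By Lemmas 3 and 8(b), the expected number of sets meeting these conditions is at least $e^{\varepsilon\Delta-o(\Delta)}$. It remains to show that such a set is good with conditional probability tending to one.

We have $\|b\|^2=\rho+o(1)$, and (13) gives $\omega_i^2\le F'(0)/k$. Whp $\|\Gamma-I\|=O(\Lambda^{-1/2})$. The law of $\Gamma$ is invariant under orthogonal conjugation. So each vector $\Gamma^{\pm1/2}b-b$ is the sum of an $O(\Lambda^{-1/2})$ multiple of $b$ and an $O(\Lambda^{-1/2})$ multiple of a uniform unit vector $g\perp b$.

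Since $\mathbf E\sum_ig_i^4=O(1/k)$, we have
$$\|g_D\|^2\le\Big(|D|\sum_ig_i^4\Big)^{1/2}=o_P(1)$$
uniformly over $|D|\le k/\sqrt\Lambda$. For larger $D$, use $\|g_D\|\le1$ and $1/\Lambda=o(|D|/k)$. Thus whp, uniformly in $D$,
$$\|(\Gamma^{\pm1/2}b-b)_D\|^2=o(|D|/k+1/\Lambda).$$

The correlations $A_J'\hat y$ equal $\sqrt m\,\Gamma^{1/2}b$. The least-squares coefficients of $\hat y$ equal $\Gamma^{-1/2}b/\sqrt m$. All principal submatrices and Schur complements of $\Gamma$ have eigenvalues $1+o(1)$. Therefore
$$R_D^2=(1+o(1))\|(\Gamma^{1/2}b)_D\|^2,\qquad R_J^2-R_{J\setminus D}^2=(1+o(1))\|(\Gamma^{-1/2}b)_D\|^2,$$
and both equal
$$\rho\|\omega_D\|^2+o(|D|/k+1/\Lambda).\tag{14}$$

For $t\le k/2$, (13) and (14) give
$$1-R_I^2\ge e^{-\lambda t/k}+ct/k-o(1/\Lambda).$$
For $t>k/2$, they give, using $1-R_J^2=e^{-\lambda}+o(1)$,
$$\frac{1-R_I^2}{1-R_J^2}\ge e^{\lambda j/k}+cj/k-o(1/\Lambda).$$
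For every $t$, this last ratio is at most $1+Cj/k+o(1/\Lambda)$, with $C$ depending only on $s$. Taking logarithms and using (8) proves (G1)–(G3).

Finally, the numbers $w_i$ formed from $A_J'\hat y$ satisfy $\sum_i|w_i-k\omega_i^2|=o(k)$. Together with (12) and the boundedness of $k\omega_i^2$, this proves (G4). ∎

*6) Planting.* Let $X$ be the number of good sets. Define a new law $\mathbf Q$ as follows. Choose a $k$-set $J\subset S^c$ uniformly, draw $A_J$ conditionally on $J$ being good, and draw the other columns as before. The columns then have density $X/M$ with respect to their original law. Hence $\mathbf Q(X\le aM)\le a$ for every $a>0$.

Now draw $J'$ uniformly among the good sets. Let $X_t$ count the good sets that meet $J$ in $t$ indices, and put $t_0=\varepsilon\Delta/\Lambda$. Then
$$\mathbf Q(|J\cap J'|>t_0)\le a+\frac1{aM}\sum_{t>t_0}\mathbf E_{\mathbf Q}X_t.\tag{15}$$
We bound $\mathbf E_{\mathbf Q}X_t$ by applying Lemma 2 to each $t$-subset $I$ of $J$.

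- If $t\le k/\sqrt\Lambda$, there are $e^{o(k)}$ choices of $I$. Use (G2) for $J$, (G4) for the other set, and Lemma 2(b). The bound is $\exp\{-c_0t\Lambda+\varepsilon\Delta+o(\Delta)\}$.
- If $k/\sqrt\Lambda<t\le k/2$, then (G2) and Lemma 2(a) give $\exp\{-c_0t\Lambda+\varepsilon\Delta+O(k\log\Lambda)\}$. Here $k\log\Lambda=o(t\Lambda)$.
- If $t>k/2$, then (G3), (11) and Lemma 2(a) give $\exp\{-c_0j\Lambda+O(j\log\Lambda)+o(k)\}\le e^{o(k)}$. This also covers $X_k=1$.

For $t>t_0$ we have $t\Lambda>\varepsilon\Delta$. By Lemma 4, each bound is then at most $Me^{-c\varepsilon\Delta}$. There are at most $k\le\Delta$ terms, and $a$ is arbitrary, so the left side of (15) tends to zero.

Applying (G1) to $J'$, we find that whp under $\mathbf Q$,
$$V_{J'\setminus J}\ge v(u)-(C_0+1)\varepsilon\Delta-\eta k.$$
The set $J'\setminus J$ uses only columns outside $S\cup J$, and under $\mathbf Q$ these are independent standard Gaussian vectors. So a set of at most $k$ columns outside $S$ reaching this value exists whp under the original law too. Enlarging it to size $k$ only increases $V$. Taking $u$ close to $s$ and $\varepsilon$ small proves (10). ∎

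### D. Proof of Theorem 3

If $Ns_1<\log n$, then $\Psi\to0$ and the lower bound is trivial. We therefore assume
$$Ns_\ell\ge\ell\log n\quad\text{for all }\ell.\tag{16}$$
Call a $k$-set $T$ an *$\ell$-error* if $|T\setminus S|=\ell\ge1$ and $V_T\ge V_S$. Write
$$K=S\cap T,\quad I=S\setminus T,\quad J=T\setminus S,\quad\Pi_S=P_S-P_K,\quad\Pi_T=P_T-P_K,\quad r=P_S^\perp y.$$
Then $V_T\ge V_S$ means $\|\Pi_Ty\|\ge\|\Pi_Sy\|$, and $\|r\|^2\sim\chi^2_N$. The theorem follows from the next two lemmas and Theorem 1.

**Lemma 5:** With probability at least $\Psi-o(1)$, there is no $\ell$-error with $\ell\le N/\log^4n$.

*Proof:* We may assume $N\ge\log^4n$. On the range of $P_K^\perp$, the matrix $P_K^\perp A_{I\cup J}$ is standard Gaussian of size $(N+\ell)\times2\ell$. Apply Lemma 7(b) with $z^2=6\ell\log n$ to the at most $n^{2\ell}$ choices of $(I,J)$. Whp all squared singular values lie in $N[1-\gamma,1+\gamma]$, where $\gamma=C\log^{-3/2}n$. Whp $\|r\|^2$ lies there too.

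Let $\hat x$ be the least-squares coefficient vector on $S$. Then $\Pi_Sy=P_K^\perp A_I\hat x_I$ and $\tau_i=\hat x_i\sqrt{\nu_i}$. Hence
$$\|\Pi_Sy\|\ge(1-O(\gamma))\sqrt\ell\,\min_{i\in S}|\tau_i|.$$

The variables $g_j=a_j'r/\|r\|$, $j\notin S$, are i.i.d. standard normal and independent of $(A_S,d)$. The singular value bounds give $\|\Pi_T\Pi_S\|\le\gamma/(1-\gamma)$ and $\|\Pi_Tr\|\le(1+O(\gamma))\|g_J\|$. Since $\Pi_Ty=\Pi_T\Pi_Sy+\Pi_Tr$,
$$\|\Pi_Ty\|\le O(\gamma)\|\Pi_Sy\|+(1+O(\gamma))\sqrt\ell\,\max_{j\notin S}|g_j|.$$
So an error forces $\min_i|\tau_i|\le(1+O(\gamma))\max_j|g_j|$. As $\gamma=o(1/\log n)$, Lemma 1 applies. ∎

**Lemma 6:** Assume (16), $N\to\infty$ and $k\le N\log n$. Whp there is no $\ell$-error for any $\ell>N/\log^4n$ that satisfies (4).

*Proof:* First let $\ell\le N/\sqrt{\log n}$, and put $L=\log\log n$. There are $e^{O(\ell L)}$ sets $K$, and $\ell L=o(N)$. For each $K$,
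$$\|P_K^\perp Ax\|^2\sim\|x_I\|^2\chi^2_{N+\ell},\qquad\|\Pi_Sd\|^2\sim\chi^2_\ell.$$
By Lemma 7(a), whp the first is at least $(1-o(1))Ns_\ell$ and the second is $O(\ell L)$, simultaneously for all these $K$ and $\ell$. With (16), this gives $\|\Pi_Sy\|^2\ge(1-o(1))Ns_\ell$. Hence
$$V_S-V_K=\tfrac N2\log\big(1+\|\Pi_Sy\|^2/\|r\|^2\big)\ge(1-o(1))\tfrac N2\log(1+s_\ell).$$
By (7), Lemma 8(a) and (4), the conditional expected number of $\ell$-errors is at most
$$\exp\{-cN\log(1+s_\ell)+O(\ell L)\}.$$
In this range, (16) and concavity give $N\log(1+s_\ell)\ge\ell\sqrt{\log n}$ for large $n$. So the sum over $\ell$ tends to zero.

Now let $\ell>N/\sqrt{\log n}$, so that $s_\ell\ge\sqrt{\log n}$. Whp $\|r\|^2\le2N$, while $\|P_T^\perp y\|^2\sim(1+\|x_I\|^2)\chi^2_N$. By Lemma 7(a) and (4), the expected number of $T$ with $\|P_T^\perp y\|^2\le2N$ is at most
$$\big(2e(1+s_\ell)^{-\delta/(1+\delta)}\big)^{N/2}\le(\log n)^{-cN}.$$
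The sum over at most $N\log n$ values of $\ell$ tends to zero. ∎

### E. Proof of Theorem 4

We may assume (16) and $\lim m/m_c\ge1$, since otherwise the claimed lower bound is at most $o(1)$. Then $N\ge k\log n/s$. For $\ell>N/\log^4n$,
$$\log\Big[\binom k\ell\binom{n-k}\ell\Big]\le\ell\Lambda+2\ell\log\frac{ek}\ell\le\ell\Lambda+O(\ell\log\log n),\tag{17}$$
and the last term is $o(N\ell/k)$.

If $\lim m/m_c>1$, then (5) and (17) give (4) with some fixed margin, and Theorem 3 applies. Otherwise (8) holds, and (5) and (17) still give (4) for $\ell\le k/2$. Lemmas 5 and 6 exclude errors with $\ell\le k/2$ with probability at least $\Psi-o(1)$. By (9), it remains to show, for each $\varepsilon>0$, that whp
$$V_T<v:=v(s)+\varepsilon\Delta\quad\text{for all $k$-sets $T$ with }|T\cap S|\le k/2.\tag{18}$$

*1) Retained columns.* Let $K\subset S$ have size $t\le k/2$. By (5),
$$1-\frac{\|x_K\|^2}{1+s}\ge\frac{1+s_{k-t}}{1+s}\ge e^{-(\lambda-\delta/2)t/k}.$$
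In particular $\|x_K\|^2=O(t/k)$. We also have
$$\|P_Ky\|\le\|A_Kx_K\|+\|P_K(y-A_Kx_K)\|.$$
Whp $\|A_S\|^2\le(1+o(1))m$ and $\|y\|^2=(1+o(1))(1+s)m$. The square of the last term is at most $1+s$ times a $\chi^2_t$ variable. By a union bound, it is whp $O(t\log(ek/t))$ for all $K$.

With (11), this gives $R_K^2\le\|x_K\|^2/(1+s)+o(t/k+1/\Lambda)$. Hence whp, for all such $K$,
$$V_K\le(1-c)t\Lambda+o(k).\tag{19}$$
Condition on $(A_S,d)$ satisfying (19), and write $T=K\cup D$ with $D\subset S^c$. By Lemma 2(a), the expected number of sets $T$ with $|K|=t$ and $V_T\ge v$ is at most
$$\exp\{-ct\Lambda+O(k\log\Lambda)\}.\tag{20}$$
This excludes $t>k/\sqrt\Lambda$.

*2) The remaining competitors are regular.* Let $t\le k/\sqrt\Lambda$, and let $e$ be the unit vector along $P_K^\perp y$. For $E\subset S^c$ with $|E|\le k-t$, put
$$\tilde R_E^2=\|(P_{K\cup E}-P_K)e\|^2.$$
Then $1-\tilde R_E^2\sim\mathrm{Beta}((m-t-|E|)/2,|E|/2)$. Apply Lemma 8(a) at level $|E|\Lambda+k\sqrt\Lambda$ and take a union bound. Whp, for all $K$ and $E$,
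$$\tilde R_E^2\le\rho F(|E|/k)+o(1).\tag{21}$$

The Gram matrix of $P_K^\perp A_D$ is independent of its span, and so of $V_T$. By Lemma 7(b), its eigenvalues are $m(1+O(\Lambda^{-1/4}))$ except with probability $e^{-ck\sqrt\Lambda}$. In view of (20), whp this eigenvalue bound holds for every $T$ with $V_T\ge v$.

Take such a $T$, and form the numbers $w_i$ from $A_D'e$. The eigenvalue bound and (21) give
$$\sum_{i\in E}w_i\le kF(|E|/k)+o(k)\quad\text{for all }E\subseteq D.$$
Since $V_T\ge v$ and $R_K^2=o(1)$, we also have $\tilde R_D^2\ge\rho-o(1)$. Thus $\sum_{i\in D}w_i=k+o(k)$.

Taking $E=\{i:w_i>F'(0)\}$ and using $F(\alpha)\le\alpha F'(0)$ gives
$$\sum_i(w_i-F'(0))_+=o(k).$$
Taking $E=\{i:w_i\ge F'(1)\}$ and using $F(1-\alpha)\le1-\alpha F'(1)$ gives
$$\sum_i(F'(1)-w_i)_+=o(k).$$
So $A_D'e$ is $s$-regular.

*3) Counting.* There are $e^{o(k)}$ sets $K$ with $t\le k/\sqrt\Lambda$. By (19) and Lemma 2(b), the expected number of regular competitors is at most $e^{-\varepsilon\Delta+o(\Delta)}\to0$. This proves (18). ∎

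### F. Proofs of the Corollaries

Suppose $\mathrm{MAR}=1$, $\theta>0$ and (6) holds, and let $\mu$ be the common value of the $\mu_i$. As in Lemma 1, the absolute values inside the minimum in (2) can be dropped. The Gumbel limits of the two independent normal maxima then give
$$\Psi\to\Pr(G_1+G_2/\sqrt\theta\le z).\tag{22}$$

*Corollary 1.* Here $N\ge cn$, so Theorem 1(b) applies. For the lower bound we may assume (16). If $N/\log^4n<\ell\le N/\sqrt{\log n}$, the right side of (4) is $O(\ell\log\log n)$ and the left side is at least $\ell\sqrt{\log n}/2$. For larger $\ell$, the right side is $O(n)=O(N)$, while $s_\ell\ge\sqrt{\log n}$. So (4) holds, and Theorem 3 applies.

For $\mathrm{MAR}=1$, use $\beta_r^2=2\log r-\log(4\pi\log r)+o(1)$ and $\beta_k-\beta_{2(n-k)}\to0$. Then (6) reads
$$\mu^2=4\log\frac{k(n-k)}{2\pi\log n}+4z+o(1),$$
which says $\zeta\to e^{-z}$. The variables $e^{-G_1},e^{-G_2}$ are standard exponential. Their product exceeds $\zeta$ with probability
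$$\int_0^\infty e^{-a-\zeta/a}\,da=2\sqrt\zeta\,K_1(2\sqrt\zeta).$$
Monotonicity of $\Psi$ in $\mu$ covers $\zeta\to0$ and $\zeta\to\infty$. ∎

*Corollary 2.* The inequality $\theta>\theta_c$ is equivalent to $(1+\sqrt\theta)^2\lambda/s>1-\theta$.

In (a), $N\sim2(1+\sqrt\theta)^2k\log n/s$ and $\log(1+s_\ell)\ge\lambda\ell/k$. So (17) gives (4), and the claim follows from Theorem 3 and (22).

In (b) and (c), $\theta<\theta_c$. For small $\delta$, the condition $m\ge(1-\delta)m_c$ then implies
$$\mu\ge(1+\delta)\big(\sqrt{2\log k}+\sqrt{2\log n}\big),$$
so $\Psi\to1$. For smaller $m$, Theorem 2 gives $P_{\rm ML}\to0$. In both cases, up to $o(1)$, Theorems 2 and 4 place $P_{\rm ML}$ between the two values $\Phi((m-m_c\pm\varepsilon k)/\sigma)$. In (b), $\sigma=o(k)$. In (c), $k=O(\sigma)$. As $\varepsilon$ is arbitrary, both claims follow. ∎

### G. Tail Bounds of Chi-Squared and Beta Random Variables

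**Lemma 7:** (a) Let $X\sim\chi^2_r$ and $z>0$. Each of the events $X\ge r+2\sqrt{rz}+2z$ and $X\le r-2\sqrt{rz}$ has probability at most $e^{-z}$ [19]. Chernoff's bound also gives $\Pr(X\le ar)\le(ea)^{r/2}$ for $a>0$.

(b) For $j\le r$, the singular values of an $r\times j$ standard Gaussian matrix lie within $\sqrt j+z$ of $\sqrt r$, except with probability $2e^{-z^2/2}$ [20].

**Lemma 8:** Let $B\sim\mathrm{Beta}(r/2,j/2)$ and $Y=-\frac r2\log B$.

(a) For every $v$, $\Pr(Y\ge v)\le e^{-v}\big(e(r+j)/j\big)^{j/2}$.

(b) Assume (8), $r=N$, $k-k/\sqrt\Lambda\le j\le k$ and $v\sim k\Lambda$. Then $\Pr(Y\ge v)$ and $\Pr(v\le Y\le v+1)$ are both
$$\exp\Big\{-v+\frac k2\log\frac{2e\rho\Lambda}\lambda+o(\Delta)\Big\}.$$

*Proof:* Put $a=e^{-2v/r}$. For $a<r/(r+j)$, [21, Lemma 2.2] states that
$$\Pr(B\le a)\le\Big(\frac{a(r+j)}r\Big)^{r/2}\Big(\frac{(1-a)(r+j)}j\Big)^{j/2}.$$
Since $(1+j/r)^{r/2}\le e^{j/2}$, this gives (a). For larger $a$, the bound in (a) is at least one.

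In (b), $1-a\to\rho$ and $N/j\sim2\Lambda/\lambda$, so the same inequality gives the upper estimate. The density of $Y$ at $v$ is
$$\frac2N\,e^{-v}(1-a)^{j/2-1}\frac{\Gamma((N+j)/2)}{\Gamma(N/2)\,\Gamma(j/2)},$$
where $\Gamma$ is now the gamma function. By Stirling's formula, the last ratio has logarithm $\frac j2\log(eN/j)+o(k)+O(\log m)$. Integrating over $[v,v+1]$ gives the lower estimate. ∎
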